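# How Many Samples Does a Missing Prefix Cost? Exact Step Success in GF(2) Circuit Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Koplow and Galanti measure the step-success probability γ of a reasoning model with a GF(2) reconstruction task. They prove that the next monomial is recoverable from data when the whole prefix is known, but their masking guarantee for solvers without the prefix covers only one sample. We determine the optimal success probability on an entire batch. Suppose there are $N$ candidate monomials, $K$ samples, and $h\ge2$ missing prefix terms. As the payload dimension grows, with degree at most a small power of that dimension, the optimum is $(1-e^{-\mu})/\mu+o(1)$, where $\mu=N^{h+1}2^{-K}$. The error is uniform in $h$ and $K$. Recovery therefore sets in at $(h+1)\log_2N$ samples, within a window of constant width. We also find the exact limit in fixed dimension, prove that success below the window is at chance once $h$ is moderately large, and extend polynomial-time recovery to solvers with no prefix. At the benchmark's own parameters, no estimator missing 31 or more terms exceeds 1.05 times chance.

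## 1 Introduction

Test-time search can solve long reasoning problems if the model keeps a non-vanishing probability γ of proposing a good next step. This is the premise of the *Diligent Learner* framework [Shalev-Shwartz and Shashua, 2025]. To measure γ, Koplow and Galanti [2026] ask a model to extend a polynomial over GF(2) by one term, given the earlier terms and a batch of labeled examples. The earlier terms mask the labels, so a solver should need both the history and the data.

Their main theorem (Thm. C.1) shows that a solver with the full prefix recovers the next term from logarithmically many examples. For a solver without it, they bound the leakage of a single example. All examples share the same hidden prefix, however, and they make no impossibility claim for a batch. This leaves open the question on which the benchmark rests: *given part of the prefix and $K$ examples, how often can the best estimator find the next term?*

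We answer with an asymptotically exact formula (Thm. 4.1). In large dimension, each missing term costs $\log_2N$ samples, its description length, and the threshold is accurate to an additive constant however many terms are missing. Two missing terms suffice for this law, and one does not. We then prove the separation that the benchmark was designed to have: below the window, the best partial-information estimator is within a factor $1+o(1)$ of guessing (Thm. 4.3). For fixed degree this requires only order $\log\log N$ missing terms, which is optimal.

## 2 Related Work

**The reconstruction benchmark.** The model, the full-prefix decoder, and the single-sample masking lemma are due to Koplow and Galanti [2026]. The revised version [Koplow et al., 2026] retains a row-wise guarantee and examines correlations within a batch by simulation. Our bounds apply to all estimators, including computationally unbounded ones.

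**Group testing and all-or-nothing transitions.** With the full prefix, the task is group testing: the zeros of a payload form a test, and the intersection decoder is the algorithm known as COMP [Aldridge et al., 2019]. First-order all-or-nothing thresholds for group testing were proved by Truong et al. [2020], Niles-Weed and Zadik [2021], and Coja-Oghlan et al. [2022]. Niles-Weed and Zadik also treat general noiseless channels in which the agreement probability of two hypotheses depends only on their inner product. Those results locate the transition within a factor $1\pm\varepsilon$. We treat the masked problem, obtain the success probability inside a bounded window, and compare it with chance on a multiplicative scale.

**Random equations and hashing.** Poisson and compound Poisson laws are known for the number of solutions of a random linear system that lie in a prescribed set [Kopyttsev, 2002, Mikhailov, 2007]. Our equations have strongly dependent coefficients, since all $(h+1)N$ coefficients in a row are determined by $h+p$ bits. Our second-moment calculations follow the idea of the leftover hash lemma [Impagliazzo et al., 1989]. In fixed dimension, the mask acts as a random linear code for correlated sources [Slepian and Wolf, 1973, Csiszár, 1982], and we use the method of types as in that literature. We also use Shearer's inequality [Chung et al., 1986], the atom argument from the connectivity of transitive graphs [Watkins, 1970], and the standard devices of sprinkling and linearization.

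## 3 Background

**Instances.** Let $k=d-1$ be the payload degree, let $\mathcal S$ be the family of $k$-subsets of $[p]$, and put
$$N=\binom pk,\qquad \Lambda=\log_2N,\qquad M_S(v)=\prod_{i\in S}v_i .$$
The terms of the circuit are $a_jM_{S_j}(v)$, with supports drawn independently and uniformly from $\mathcal S$.

**The oracle.** Fix $1\le k\le w\le p-1$, and let $V$ be the set of weight-$w$ vectors in $\{0,1\}^p$. At depth $g$, each of $K$ independent examples consists of fair address bits $a_1,\dots,a_g$, a uniform payload $v\in V$, and the label
$$y=M_{S_{g+1}}(v)\oplus\bigoplus_{j\le g}a_jM_{S_j}(v).$$
A monomial fires with probability $\rho=\binom wk/N$. The weight $w^\star$ makes $\rho$ closest to $1/2$. This is the oracle of Koplow and Galanti [2026, Sec. 4.2], without the resampling steps of their implementation.

Distinct monomials are distinct functions on $V$. Indeed, let $\alpha=(w-k)/(p-k)<1$. Given $M_s=1$, a variable outside $s$ vanishes with probability $1-\alpha$, so
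$$\Pr_v[M_s\ne M_{s'}]\ge2\rho(1-\alpha)\qquad(s\ne s').\tag{1}$$

## 4 Theory

### 4.1 Problem formulation

**Estimator classes.** Suppose that a fixed set of $h$ prefix terms is withheld. The diligent estimator has $h=0$, the data-only estimator has $h=g$, and partial estimators lie between them. Known terms can be subtracted from the labels, after which they are independent of the remaining problem. After relabeling, the unknown is a uniform *hypothesis* $\sigma=(S_0,\omega)$, with target $S_0$ and *mask* $\omega=(S_1,\dots,S_h)$. The label of $x=(a,v)$ is
$$f_\sigma(x)=M_{S_0}(v)\oplus\bigoplus_{j=1}^ha_jM_{S_j}(v).$$
Let $\gamma^*(h,K)$ be the largest probability with which any estimator outputs $S_0$. It is nondecreasing in $K$ and at least $1/N$.

**The limiting curve.** For independent Poisson$(\lambda)$ variables $\xi_1,\dots,\xi_N$, define
$$\Phi_N(\lambda)=\frac{\mathbb E\max_s\xi_s}{N\lambda}.$$
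Throughout, $\lambda=N^h2^{-K}$ and $\mu=N\lambda$. By *growing dimension* we mean that $p\to\infty$, $w=w^\star$, and $k\le p^{\theta}$ with $\theta=10^{-4}$. We have not optimized this exponent.

### 4.2 Theoretical guarantees

**The optimal step success.** Our main result covers both growing and fixed dimension.

**Theorem 4.1 (Exact step success).** *We have*
$$\sup_{K\ge0}\big|\gamma^*(h,K)-\Phi_N(N^h2^{-K})\big|\longrightarrow0$$
*in each of the following settings.*

*(a) Growing dimension, with any sequence $h=h(p)\ge2$. Here $\Phi_N(\lambda)$ may be replaced by $(1-e^{-\mu})/\mu$.*

*(b) Any fixed $(p,k,w)$ other than $(2,1,1)$ and $(4,1,2)$, with $h\to\infty$.*

In the two excluded cases the monomials form an affine space. The number of consistent hypotheses is then zero or a power of two, so it cannot be asymptotically Poisson. For fixed $d\ge3$ and $w=w^\star$, passing to subsequences shows that the theorem holds whenever $h\ge2$ and $h+p\to\infty$.

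**Corollary 4.2 (A bounded window).** *In growing dimension, if $h\ge2$ and $K=(h+1)\log_2N+z$, then*
$$\gamma^*(h,K)=2^z\big(1-\exp(-2^{-z})\big)+o(1).$$

Success thus rises from below 1% at $z=-7$ to above 99% at $z=6$. For comparison, at fixed degree and confidence, Cor. C.2 of Koplow and Galanti [2026] asks for $(4+o(1))\log_2N$ samples with the full prefix. With two terms missing, $3\log_2N+O(1)$ samples are necessary and sufficient. The optimal decoder enumerates the $N^{h+1}$ hypotheses, so it runs in polynomial time when $h$ and $d$ are bounded.

**Shortcut resistance for a whole batch.** When $N$ grows, an additive error does not show that success is close to $1/N$. The next theorem does.

**Theorem 4.3 (Chance level).** *In growing dimension, suppose $h\ge10^5k^4\ln\Lambda$. Uniformly over $K\le h\Lambda$,*
$$1\le N\gamma^*(h,K)\le1+\sqrt{2^K/N^{h-1}}+o(1).$$
*In particular, $\gamma^*=(1+o(1))/N$ whenever $(h-1)\log_2N-K\to\infty$.*

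Both theorems need a lower bound on $h$.

**Proposition 4.4 (Sharpness in $h$).** *(i) For every fixed $k$, Thm. 4.1(a) fails at $h=1$. (ii) For all parameters, $N\gamma^*(h,K)\ge2-(1-2^{-h})^K$.*

By (ii), if $h\le\log_2\Lambda$ then $\lceil\Lambda\rceil$ samples already give $N\gamma^*\ge2-1/e$. For fixed degree, the order $\log\log N$ in Thm. 4.3 is therefore optimal.

**Recoverability in polynomial time without the prefix.** Linearization gives an efficient decoder for every $h$, at the price of more samples.

**Proposition 4.5.** *For all parameters and $\delta\in(0,1)$, a decoder running in time $\mathrm{poly}(N,h,K)$ finds $S_0$ with probability at least $1-\delta$ whenever*
$$K\ge\frac{hN\ln2+\ln(N/\delta)}{\rho(1-\alpha)}.$$

The proofs are in Appendices A–D.

## 5 The Benchmark

The language-model experiments of Koplow and Galanti [2026] use $p=12$, $d=4$, and $K=64$. Hence $N=220$ and $w^\star=10$. Thm. 4.1(b) places the transition at $h\log_2220+O(1)$ samples, about $7.78$ per missing term. The following bound involves no limit.

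**Proposition 5.1.** *For $(p,k,w)=(12,3,10)$, all $h\ge31$, and all $K\le64$, we have $\gamma^*(h,K)<1.05/220$.*

This rules out data-only shortcuts at the depths $31$, $63$, and $127$ used for frontier models. The bound also holds if examples with an all-zero prefix address are rejected.

## 6 Discussion

The prefix behaves like a secret key of $h\log_2N$ bits, and each example uses up one bit. This gives a design rule for the benchmark. At depth $g$ satisfying the hypothesis of Thm. 4.3, a batch well below $(g-1)\log_2N$ keeps every data-only solver at chance. A batch well above $(g+1)\log_2N$ reveals the next term without the history, so only computational cost can then protect the task. We do not determine how closely polynomial-time decoders can approach the threshold when $h$ grows.

## Impact Statement

These results concern the mathematics of a synthetic benchmark and identify batch sizes for which its intended separation holds. We foresee no direct risk from them.

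## A Reduction to Counting

**The null model.** Let $\mathbb E_0$ and $\Pr_0$ refer to the model in which the labels are fair bits independent of the inputs. Let $Z_s$ count the hypotheses with target $s$ that are consistent with all $K$ examples, and let $Z=\sum_sZ_s$. For every choice of inputs, $Z_s$ has null mean $\lambda$. In the true model the posterior is uniform on consistent hypotheses. Hence
$$\gamma^*=\mathbb E_{x_1,\dots,x_K}\sum_{y\in\{0,1\}^K}\frac{\max_sZ_s}{N^{h+1}}=\frac{\mathbb E_0\max_sZ_s}{\mu}.\tag{2}$$

For hypotheses $\sigma^l=(S^l_0,\dots,S_h^l)$ and a set $R$ of indices, put $P_j=\bigoplus_{l\in R}M_{S_j^l}$. Averaging over the address bits gives
$$\mathbb E_x(-1)^{\sum_{l\in R}f_{\sigma^l}(x)}=\mathbb E_v\Big[(-1)^{P_0(v)}\,\mathbf 1\{P_1(v)=\dots=P_h(v)=0\}\Big].\tag{3}$$
For a pair $\sigma,\sigma'$, call this quantity $c$, and define
$$q=\Pr_v[M_{S_j}=M_{S_j'}\text{ for all }1\le j\le h].$$
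Then $|c|\le q$, with $c=q$ if $S_0=S_0'$, and
$$\Pr\nolimits_0[\sigma,\sigma'\text{ both consistent}]=4^{-K}(1+c)^K.\tag{4}$$
Expectations over pairs refer to independent uniform hypotheses. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

**It suffices to treat the window.** We have
$$\mathbf 1\{\textstyle\sum_s\xi_s\ge1\}\le\max_s\xi_s\le\mathbf 1\{\sum_s\xi_s\ge1\}+\sum_s\binom{\xi_s}2,\qquad \max_s\xi_s\le\lambda+\big(\sum_s(\xi_s-\lambda)^2\big)^{1/2}.$$
Taking expectations, and using $\xi_1\le\max_s\xi_s\le\sum_s\xi_s$, gives
$$0\le\Phi_N(\lambda)-\frac{1-e^{-\mu}}\mu\le\frac\mu{2N},\qquad \frac1N\le\Phi_N(\lambda)\le\min\Big\{1,\frac1N+\frac1{\sqrt\mu}\Big\}.\tag{5}$$
Splitting at $\mu=\sqrt N$ shows that $\Phi_N(\lambda)-(1-e^{-\mu})/\mu\to0$ uniformly as $N\to\infty$.

To prove Thm. 4.1, take any sequence of sample sizes and pass to a subsequence with $\mu\to\mu_0\in[0,\infty]$. Suppose the theorem is known when $0<\mu_0<\infty$.

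If $\mu_0=0$, decrease $K$ until $\mu\in[\varepsilon,2\varepsilon)$. Monotonicity and (5) give $\gamma^*\ge1-\varepsilon-o(1)$ at the original $K$. If $\mu_0=\infty$, increase $K$ until $\mu\in[1/\varepsilon,2/\varepsilon)$, which gives $\gamma^*\le1/N+\sqrt\varepsilon+o(1)$. In both cases (5) completes the argument as $\varepsilon\to0$. We may therefore assume
$$\mu\to\mu_0\in(0,\infty).\tag{6}$$

## B Proofs in Growing Dimension

All estimates in this appendix are for sufficiently large $p$. Put $\beta=2^{-1/k}$, so that $\beta\ge1/2$ and $1-\beta\ge1/(2k)$.

Consecutive values of $\binom wk/N$ differ by at most $k/p$, so $|\rho-1/2|\le k/p$. Coupling sampling with and without replacement shows that any $u$ payload coordinates are within total variation $u^2/p$ of independent Bernoulli$(w/p)$ bits. Taking $u=k$ gives $w/p=\beta+O(k/p)$. Two facts follow.

* **(P1)** Any $u\ge k$ coordinates are within total variation $O(u^2/p)$ of independent Bernoulli$(\beta)$ bits. We call the latter the *product law*.
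* **(P2)** Given the values of at most $\sqrt p$ coordinates, any other coordinate equals 1 with probability $\beta+O(p^{-1/2})$.

Under the product law every monomial is a fair bit, and
$$\Pr[M_s=M_{s'}]=2^{-|s\setminus s'|/k}.\tag{7}$$

Let $n=(h+1)k$. Call the mask *short* if $n\le p^{0.001}$ and *long* if $h\ge10^5k^4\ln\Lambda$. At least one of these conditions holds. In each case we construct a set $\mathcal G$ of hypotheses such that, under (6),
$$\Pr[\sigma\in\mathcal G]\to1,\qquad \mathbb E\big[\,|(1+c)^K-1|\,;\ \sigma,\sigma'\in\mathcal G,\ \sigma\ne\sigma'\big]\to0.\tag{8}$$

### B.1 Short masks

Let $\mathcal G$ consist of the hypotheses whose $h+1$ supports are pairwise disjoint. Its complement has probability at most $n^2/p$. For $\sigma,\sigma'\in\mathcal G$, let $\ell$ be the number of payload variables used by both, and let $\bar c$ be the value of $c$ under the product law.

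**Lemma B.1 (Overlap bound).** *If $h\ge2$ and $z=\ell/n$, then*
$$\log_2(1+|\bar c|)\le z-0.03\min\{z,1-z\}.$$

*Proof.* Let $U$ be the set of shared variables. Given $a$ and $v_U$, the two labels are independent. By Cauchy–Schwarz, $|\bar c|\le\sqrt{B_\sigma B_{\sigma'}}$, where
$$B_\sigma=\mathbb E\big[\mathbb E[(-1)^{f_\sigma}\mid a,v_U]^2\big].$$
This is the correlation between $f_\sigma$ and a copy in which the variables outside $U$ are resampled. Put $t_j=|S_j\cap U|/k$ and $t=\sum_jt_j=(h+1)z$. Since the supports are disjoint, (3) and (7) give
$$B_\sigma=(2^{t_0}-1)\prod_{j=1}^h2^{t_j-1}=(1-2^{-t_0})2^{t-h}\le F(t):=\begin{cases}2^{-h}(2^t-1),&t\le1,\\2^{t-h-1},&t\ge1.\end{cases}$$
The same bound holds for $B_{\sigma'}$.

Let $z_0=1/(h+1)$ and $\psi(z)=\log_2(1+F((h+1)z))$. This function is convex on each of $[0,z_0]$, $[z_0,1/2]$, and $[1/2,1]$, and the claimed bound is affine on each. It therefore suffices to check the endpoints. We have $\psi(0)=0$ and $\psi(1)=1$. For $h\ge2$,
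$$\frac{\psi(z_0)}{z_0}=(h+1)\log_2(1+2^{-h})\le3\log_2\tfrac54<0.97,\qquad \psi(\tfrac12)\le\log_2(1+2^{-3/2})<0.485.\qquad\square$$

*Proof of (8) for short masks.* By (6), $p^{0.999n}\le2^K\le p^{1.001n}$. By (P1), $K|c-\bar c|=O(n^3p^{-1}\log p)=o(1)$. Thus any bound $1+\bar c\le b$ with $b\ge1/2$ yields $(1+c)^K\le2b^K$.

If $\ell=0$, then $\bar c=0$ and $(1+c)^K=1+o(1)$. Also $\Pr[\ell\ge1]\le n^2/p$. It remains to show that distinct pairs with $\ell\ge1$ contribute $o(1)$ to the expectation of $(1+c)^K$.

For $1\le\ell\le n/2$, the overlap has probability at most $(n^2/p)^\ell\le p^{-0.998\ell}$. Lem. B.1 gives $(1+c)^K\le2p^{0.98\ell}$. The sum over $\ell$ is $o(1)$.

For $\ell>n/2$, put $u=n-\ell$ and $m=\sum_{j=0}^h|S'_j\setminus S_j|$, so that $m\ge\max\{u,1\}$. Lem. B.1 gives $(1+\bar c)/2\le2^{-1.03u/n}$.

We need a second bound in terms of $m$. Some $j$ has $|S_j'\setminus S_j|\ge m/(h+1)$. By (7), these two monomials differ with probability at least $m/(2n)$. When they differ, $f_\sigma\oplus f_{\sigma'}$ is a nonzero affine function of $a$, and equals 1 with probability at least $1/2$. Hence $(1+\bar c)/2\le2^{-m/(4n)}$. The geometric mean of the two bounds, with weights $0.98$ and $0.02$, gives
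$$\frac{1+\bar c}2\le2^{-(1.009u+0.005m)/n},\qquad\text{so}\qquad\Big(\frac{1+c}2\Big)^K\le2p^{-u-0.004m}.$$

Given $\sigma$, at most $(2n^2)^mp^u$ hypotheses $\sigma'$ have these values of $m$ and $u$. To see this, choose the $m$ removed variables, replace each by an old variable or a placeholder, and fill the $u$ placeholders with new variables. Since $2^KN^{-h-1}=1/\mu$, the contribution is at most
$$\frac2\mu\sum_{m\ge1}(m+1)\big(2p^{-0.002}\big)^m=o(1).\qquad\square$$

### B.2 Long masks

Split $[h]$ into two halves whose sizes differ by at most one, and put
$$\Delta=8k\max\{1,hp^{-1/4}\},\qquad\eta=(h\Lambda)^{-2}.$$
A half is *spread* if no variable lies in more than $\Delta/2$ of its supports. A mask is spread if both halves are. Let $\mathcal G$ consist of the hypotheses with a spread mask. The Chernoff bound gives
$$\Pr[\sigma\notin\mathcal G]\le2p\Big(\frac{2ehk}{p\Delta}\Big)^{\Delta/2}\le2p^{1-3k}=o(1/N).\tag{9}$$

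**Lemma B.2 (Fresh variables).** *Fix $r\ge2$. Let $J\subseteq[h]$, and suppose that each variable lies in at most $\Delta$ of the supports $S_j$ with $j\in J$. For $j\in J$, let $G_j$ be a Boolean function of a set of at most $(r-1)k$ variables that does not contain all of $S_j$. Then*
$$\Pr_v[M_{S_j}=G_j\text{ for all }j\in J]\le\exp\Big(-\frac1{5k}\Big\lceil\frac{|J|}{rk\Delta}\Big\rceil\Big).$$

*Proof.* Select indices greedily so that each new $S_j$ avoids all variables of the equations already selected. Each selection excludes at most $rk\Delta$ indices, so we can select $\lceil|J|/(rk\Delta)\rceil$ of them. They involve at most $rk+p^{1/4}$ variables, so (P2) applies throughout.

Expose the selected equations in order. For equation $j$, choose $i\in S_j$ not used by $G_j$. The variables of $S_j\setminus\{i\}$ all equal 1 with conditional probability at least $1/2-o(1)$. On this event, expose the remaining variables of $G_j$. One value of $v_i$ now violates the equation, and it has conditional probability at least $(1-o(1))/(2k)$. Each selected equation thus fails with conditional probability at least $1/(5k)$. □

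For $J\subseteq[h]$, define $q_J$ as $q$, using only the indices in $J$.

**Lemma B.3 (Correlated masks are rare).** *For long masks, uniformly over $K\le(h+2)\Lambda$,*
$$\mathbb E\big[(1+q)^K;\ \omega\text{ spread},\ \omega'\ne\omega,\ q>\eta\big]=o(1/N).\tag{10}$$
*For either half $J$,*
$$\Pr[\omega_J\text{ spread},\ q_J>\eta]=o\big((eh)^{-2\Lambda}\big).\tag{11}$$

*Proof.* Take $J=[h]$ for (10). Let $m$ count the indices $j\in J$ with $S_j\ne S_j'$.

First suppose $m\le h/(50k)$. This event has probability at most $2^hN^{-|J|+h/(50k)}$. For a half this is at most $N^{-h/4}$, which suffices for (11). In (10) we have $m\ge1$, so Lem. B.2 gives $q\le e^{-1/(5k)}$ and hence $(1+q)/2\le2^{-1/(12k)}$. Since $N^{1/k}\ge p/k\to\infty$, the contribution is at most
$$2^hN^{2+h/(50k)-h/(12k)}\le N^{2-h/(20k)}=o(1/N).$$

Now suppose $m>h/(50k)$. Applying Lem. B.2 to the differing indices gives
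$$q_J\le\zeta:=\exp\Big(-\frac{\min\{h,p^{1/4}\}}{4000k^4}\Big).$$
Because $k\le\Lambda$ and $\Lambda\to\infty$, the long-mask condition implies $h\ge8000k^4\ln(h\Lambda)$. If $h\le p^{1/4}$, it follows that $\zeta\le\eta$, and there is no contribution.

If $h>p^{1/4}$, then $(1+\zeta)^K=e^{o(h)}$. Also $\mathbb Eq_J=(\rho^2+(1-\rho)^2)^{|J|}\le0.6^{|J|}$, so Markov's inequality gives $\Pr[q_J>\eta]\le(h\Lambda)^20.6^{|J|}$. Both contributions are at most $e^{-h/7}$. This suffices because $\Lambda\ln(eh)=o(h)$ in this case. □

*Proof of (8) for long masks.* We have $|(1+c)^K-1|\le(1+q)^K-1$. Pairs with $q\le\eta$ contribute at most $e^{K\eta}-1=o(1)$. The other pairs with $\omega\ne\omega'$ are covered by (10). If $\omega=\omega'$ and $S_0\ne S_0'$, then (P1) and (7) give $(1+c)/2\le2^{-1/(5k)}$. Such pairs contribute at most $N^{-h}\big(1+N^{(h+2)(1-1/(5k))}\big)=o(1)$. □

### B.3 Proof of Theorem 4.1(a)

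Assume (6), and pass to a subsequence on which one of the two constructions of $\mathcal G$ applies throughout. Call a pair in $\mathcal G$ *separated* if $S_0\ne S_0'$ and the following holds:

* for short masks, the two hypotheses share no payload variable;
* for long masks, $S_j\cap S'_j\ne\emptyset$ for at most $hp^{-1/2}$ indices $j\ge1$.

A random pair is separated with probability $1-o(1)$. In the long case this follows from Markov's inequality, since each intersection is nonempty with probability at most $k^2/p$.

In the null model, the expected number of consistent hypotheses outside $\mathcal G$ is $o(1)$. By (4) and (8), so is the expected number of distinct consistent pairs in $\mathcal G$ that are not separated. The sum of these two counts bounds $\max_sZ_s-\mathbf 1\{Z\ge1\}$. Therefore
$$\mathbb E_0\max_sZ_s=\Pr\nolimits_0[Z\ge1]+o(1).\tag{12}$$

To compute this probability, fix an integer $t$ and withhold the last $t$ examples. Let $\mathcal L$ be the set of members of $\mathcal G$ consistent with the others. Apply (4) and (8) with $K-t$ in place of $K$. Both the mean and the variance of $|\mathcal L|$ are $2^t\mu_0+o(1)$. With probability $1-o(1)$, the members of $\mathcal L$ are pairwise separated and no other hypothesis is consistent.

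Fix $r$ and pairwise separated hypotheses $\sigma^1,\dots,\sigma^r$. We claim that, on a fresh null example, the vector $(f_{\sigma^l}(x)\oplus y)_{l\le r}$ is asymptotically uniform, uniformly over such tuples. Consider its Fourier coefficient at a nonempty $R\subseteq[r]$. If $|R|$ is odd, averaging over $y$ gives zero. Otherwise the coefficient is (3). Choose $l\in R$.

* For short masks, under the product law $M_{S_0^l}$ is a fair bit independent of all other terms. By (P1), the coefficient is $o(1)$.
* For long masks, at least $h/2$ indices $j$ have $S_j^l$ disjoint from every other $S_j^{l'}$. Lem. B.2 bounds the absolute value of the coefficient by $\exp(-h/(10rk^2\Delta))=o(1)$.

This proves the claim. For fixed $t$ the variable $|\mathcal L|$ is tight, so restoring the $t$ examples gives
$$\Pr\nolimits_0[Z=0]=\mathbb E_0(1-2^{-t})^{|\mathcal L|}+o(1).$$
The variable $2^{-t}|\mathcal L|$ has mean $\mu_0+o(1)$ and variance $2^{-t}\mu_0+o(1)$. Letting $p\to\infty$ and then $t\to\infty$ yields $\Pr_0[Z=0]\to e^{-\mu_0}$. Equations (2) and (12) complete the proof. □

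### B.4 Proof of Theorem 4.3

Fix the inputs. Let $B_\omega\in\mathbb F_2^K$ be the vector of mask bits, and let $m_s=(M_s(v_i))_{i\le K}$. Define
$$D(z)=2^K\Pr_\omega[B_\omega=z,\ \omega\text{ spread}]=\sum_{T\subseteq[K]}b_T(-1)^{\sum_{i\in T}z_i}.$$
As in (2), and using (9),
$$N\gamma^*\le\mathbb E_0\max_sD(y\oplus m_s)+o(1).$$

The Fourier coefficients are $b_T=\mathbb E_\omega[(-1)^{\sum_{i\in T}B_{\omega,i}};\ \omega\text{ spread}]$. They factor over the two halves as $b_T=b_T^{J_1}b_T^{J_2}$. Averaging over the independent inputs gives
$$\mathbb Eb_T^2=\mathbb E[q^{|T|};\ \omega,\omega'\text{ spread}],\qquad \mathbb E(b_T^J)^2=\mathbb E[q_J^{|T|};\ \omega_J,\omega'_J\text{ spread}].$$

Split the expansion at $t_0=\lceil\Lambda\rceil$. The constant term is at most 1. For the low degrees, use $|b_T|\le\frac12\big((b_T^{J_1})^2+(b_T^{J_2})^2\big)$ and $\sum_{t\le t_0}\binom Kt\le(eh)^{2\Lambda}$. By (11),
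$$\sum_{1\le|T|\le t_0}\mathbb E|b_T|\le(1+\eta)^K-1+o(1)=o(1).$$

For the high degrees, distinguish pairs with $q\le\eta$, the remaining pairs with $\omega\ne\omega'$, and pairs with $\omega=\omega'$. By (10) and $K\eta\le1/(h\Lambda)$,
$$\sum_{|T|>t_0}\mathbb Eb_T^2\le\sum_{t>\Lambda}(K\eta)^t+o(1/N)+2^KN^{-h}=2^KN^{-h}+o(1/N).$$
Let $D_>$ be the high-degree part of $D$. Each $y\oplus m_s$ is uniform, so Cauchy–Schwarz and Parseval's identity give
$$\mathbb E_0\max_s|D_>(y\oplus m_s)|\le\Big(N\sum_{|T|>t_0}\mathbb Eb_T^2\Big)^{1/2}\le\sqrt{2^K/N^{h-1}}+o(1).$$
Adding the three parts proves the theorem. □

## C Proofs in Fixed Dimension

Here the supports must overlap heavily, and we use symmetry in place of disjointness. For $A\subseteq V$, let $H(A)$ be the entropy in bits of $(M_S(v))_{v\in A}$, where $S$ is uniform. By (1), $H(V)=\Lambda$.

**Lemma C.1 (Strict entropy inequality).** *If $\emptyset\ne A\ne V$, then $H(A)>\Lambda|A|/|V|$.*

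*Proof.* Let $\phi(A)=H(A)-\Lambda|A|/|V|$. Shearer's inequality states that if a family of sets covers each coordinate $t$ times, the entropies of the restrictions sum to at least $t$ times the total entropy. Applied to the translates of $A$ under $\mathrm{Sym}(p)$, it gives $\phi\ge0$. Since $\phi$ is submodular, its zero sets are closed under intersection.

Suppose there is a nonempty proper zero set, and choose a minimal one, $A$. Its translates are equal or disjoint, so they partition $V$ into $b\ge2$ blocks. The block entropies sum to $H(V)$, so the restrictions of $M_S$ to the blocks are independent. Each is nonconstant because $0<\rho<1$. Hence $N\ge2^b$.

The stabilizer of $A$ contains the stabilizer of every $v\in A$. If $A$ contains two distinct, noncomplementary vectors, the transpositions fixing one or the other form a connected graph on $[p]$. They then generate $\mathrm{Sym}(p)$, which forces $A=V$. So the blocks are singletons or complementary pairs.

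For singletons, $b\ge p$, contradicting $N<2^p$. For pairs, $p=2w\ge4$ and $b=\binom{p-1}w\ge p-1$, contradicting $N<2^{p-1}$. □

**Lemma C.2 (Nonlinearity).** *If $\{M_s:s\in\mathcal S\}\subseteq\mathbb F_2^V$ is closed under sums of three elements, then $(p,k,w)$ is $(2,1,1)$ or $(4,1,2)$.*

*Proof.* The family is an affine space. Thus $N$ is a power of two, and each nonconstant coordinate is balanced, so $\rho=1/2$. By Legendre's formula, every prime power dividing $\binom pk$ is at most $p$. Hence $N\le p$ and $k\in\{1,p-1\}$.

If $k=p-1$, then $\rho=1/p$ and $p=2$. If $k=1$, then $w=p/2$ and $p$ is a power of two. For $p\ge8$, closure would give $v_1\oplus v_2\oplus v_3=v_i$ on $V$ for some $i$, and (1) forces $i>3$. But some payload has exactly one 1 among these four coordinates, a contradiction. □

From now on we exclude these two triples. Identify subsets of $[r]$ with vectors in $\mathbb F_2^r$. A *pattern* is a family $(E_v)_{v\in V}$ of subspaces consisting of subsets of even size. Write $\bar e=|V|^{-1}\sum_v\dim E_v$.

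**Lemma C.3 (Entropy cost of dependence).** *Suppose that $\bar e>0$ and that no two-element set lies in every $E_v$. Let $X_1,\dots,X_r$ each be uniform on $\mathcal S$, and suppose that almost surely*
$$\bigoplus_{l\in R}M_{X_l}(v)=0\qquad(v\in V,\ R\in E_v).\tag{13}$$
*Then $H(X_1,\dots,X_r)<(r-\bar e)\Lambda$.*

*Proof.* Let $A_l$ be the set of $v$ for which some member of $E_v$ has largest element $l$. Row reduction gives $\sum_l|A_l|=\bar e|V|$. The values of $M_{X_l}$ on $A_l$ are determined by $X_1,\dots,X_{l-1}$, so
$$H(X_l\mid X_1,\dots,X_{l-1})\le\Lambda-H(A_l)\le(1-|A_l|/|V|)\Lambda.$$
Summing gives the non-strict inequality.

Suppose equality holds. By Lem. C.1, every $A_l$ is $\emptyset$ or $V$. Let $l$ be the first index with $A_l=V$. Equality at the earlier indices shows that $X_1,\dots,X_{l-1}$ are independent. For each $v$, choose a set $R_v\subseteq[l-1]$ of odd size with $R_v\cup\{l\}\in E_v$. Then, for *every* choice of $s_1,\dots,s_{l-1}\in\mathcal S$, the function
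$$v\longmapsto\bigoplus_{i\in R_v}M_{s_i}(v)$$
is one of the monomials.

Fix $i$ and let $B=\{v:i\in R_v\}$. Set $s_i=s'$ and all other supports equal to $s$. The resulting function is $M_{s'}$ on $B$ and $M_s$ off $B$. The family of monomials is therefore the product of its restrictions to $B$ and to $V\setminus B$. This gives $H(B)+H(V\setminus B)=\Lambda$, and Lem. C.1 forces $B\in\{\emptyset,V\}$.

Thus $R_v$ is the same set $R$ for all $v$. The hypothesis excludes $|R|=1$. If $|R|\ge3$, setting all but two of its supports equal shows that the monomials are closed under sums of three. This contradicts Lem. C.2. □

*Proof of Theorem 4.1(b).* Assume (6), so that $K=h\Lambda+O(1)$ and $\lambda\to\lambda_0=\mu_0/N$.

Call a payload sequence *balanced* if every $v$ occurs $K/|V|\pm h^{2/3}$ times. Call a mask *typical* if every support occurs $h/N\pm h^{2/3}$ times. Both properties have probability $1-o(1)$. For any inputs, each hypothesis is consistent with null probability $2^{-K}$. Discarding unbalanced sequences and atypical masks therefore changes $\mathbb E_0\max_sZ_s$ by $o(1)$. Fix any balanced sequence, and let $\tilde Z_s$ count only hypotheses with a typical mask.

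A joint factorial moment of $(\tilde Z_s)$ of total order $r$ is a sum over $r$ distinct hypotheses with prescribed targets. Every payload occurs in the sequence, so by (1) two hypotheses with the same mask and different targets cannot both be consistent. We may thus sum over distinct typical masks $\omega^1,\dots,\omega^r$. Associate with them the pattern
$$E_v=\Big\{R\subseteq[r]:\ |R|\text{ even},\ \bigoplus_{l\in R}M_{S_j^l}(v)=0\text{ for all }j\in[h]\Big\}.$$
Since the masks are distinct, no two-element set lies in every $E_v$.

Expand the event that an example with payload $v$ is consistent with all $r$ hypotheses in characters. Averaging over $(a,y)$ leaves only the sets $R\in E_v$. The event therefore has probability at most $2^{-r+\dim E_v}$, and exactly $2^{-r}$ if $E_v=0$. By balance, the whole batch is consistent with probability at most
$$2^{-rK}N^{h\bar e}2^{o(h)}.\tag{14}$$

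Fix a nonzero pattern that arises in this way. The empirical distribution of the $h$ tuples $(S^1_j,\dots,S^r_j)$ satisfies (13) and has asymptotically uniform marginals. By Lem. C.3 and compactness, its entropy is at most $(r-\bar e)\Lambda-\varepsilon$ for some fixed $\varepsilon>0$ and all large $h$. There are polynomially many empirical distributions, and one of entropy $H$ is realized by at most $2^{hH}$ sequences. So at most $N^{h(r-\bar e)}2^{-\varepsilon h+o(h)}$ tuples of typical masks have this pattern. They form an $o(1)$ fraction of all tuples, and by (14) they contribute $o(1)$ to the moment.

There are finitely many patterns. The zero pattern therefore accounts for $(1-o(1))N^{rh}$ tuples, each consistent with probability exactly $2^{-rK}$. Every joint factorial moment of order $r$ thus tends to $\lambda_0^r$.

By the method of moments, $(\tilde Z_s)$ converges in law to $N$ independent Poisson$(\lambda_0)$ variables. The second moments are bounded, so the expected maximum also converges. Since the balanced sequence was arbitrary, (2) gives $\gamma^*\to\Phi_N(\lambda_0)$. □

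## D Proofs of the Propositions

*Proof of Proposition 4.4.* An example with $a=0$ is unmasked.

(i) Let $T=\lceil\Lambda+\Lambda^{1/4}\rceil$. By (P1) and (7), the expected number of wrong targets consistent with $T$ unmasked examples is at most
$$\sum_{m=1}^k2^kp^m\big(2^{-m/k}+O(1/p)\big)^T=o(1),$$
since $2^\Lambda=\Theta(p^k)$. Take $h=1$ and $K=\lfloor2\Lambda-\Lambda^{1/4}\rfloor$. By the central limit theorem, at least $T$ examples are unmasked with probability $1/2-o(1)$. Hence $\gamma^*\ge1/2-o(1)$. But $\mu\to\infty$, so $\Phi_N(\lambda)\to0$.

(ii) With probability $1-(1-2^{-h})^K$, some example is unmasked. Guessing uniformly among the targets consistent with the first such example succeeds with probability
$$\frac{\rho}{\rho N}+\frac{1-\rho}{(1-\rho)N}=\frac2N.$$
If no example is unmasked, guess uniformly from $\mathcal S$. □

*Proof of Proposition 4.5.* Let $W$ be the $\mathbb F_2$-span of the $hN$ functions $a_jM_S(v)$. For each $s\in\mathcal S$, use Gaussian elimination to test whether some $B\in W$ satisfies $y_i=M_s(v_i)\oplus B(x_i)$ for all $i$. Output any $s$ that passes. The true target always passes.

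For $s\ne S_0$ and $B\in W$, the function $f_\sigma\oplus M_s\oplus B$ is affine in $a$, with constant term $M_{S_0}\oplus M_s$. By (1), it equals 1 with probability at least $\rho(1-\alpha)$. A union bound shows that a wrong target passes with probability at most $N2^{hN}e^{-K\rho(1-\alpha)}\le\delta$. □

*Proof of Proposition 5.1.* By monotonicity, take $K=64$. By (4), the null variance of $Z_s$ is $\lambda^2\chi$, where $\chi=\mathbb E(1+q)^{64}-1$. Since $\max_sZ_s\le\lambda+(\sum_s(Z_s-\lambda)^2)^{1/2}$, equation (2) gives
$$N\gamma^*\le1+\sqrt{N\chi}.$$

Identify each payload with its two zeros, which form an edge of the complete graph on 12 vertices. Let $A$ be the graph of payloads at which $M_{S_j}=M_{S'_j}$ for all $j\in[h]$. Then $q=|A|/66$.

For a fixed graph $F$, we have $\Pr[F\subseteq A]=\kappa(F)^h$, where $\kappa(F)$ is the probability that two uniform triples meet the same edges of $F$. Group the 220 triples by the edges they meet. Then $\kappa(F)$ is the sum of the squared class sizes divided by $220^2$:

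| $F$ | Class sizes | $\kappa(F)$ |
|---|---|---|
| One edge | 120, 100 | $<0.505$ |
| Two adjacent edges | 84, 36, 36, 64 | $<0.284$ |
| Two disjoint edges | 56, 64, 64, 36 | $<0.284$ |
| Star with five edges | 55, 20, five of size 15, ten of size 6, ten of size 1 | $<0.102$ |

A graph on 12 vertices with at least 25 edges contains a five-edge star. Separating the cases $|A|=1$, $2\le|A|\le24$, and $|A|\ge25$ gives, for $h\ge31$,
$$\chi\le\Big(\big(\tfrac{67}{66}\big)^{64}-1\Big)66\,(0.505)^{31}+\big(\tfrac{90}{66}\big)^{64}\binom{66}2(0.284)^{31}+2^{64}\cdot12\binom{11}5(0.102)^{31}.$$
The three terms are less than $7\cdot10^{-8}$, $1.03\cdot10^{-5}$, and $2\cdot10^{-8}$. Thus $\chi<1.1\cdot10^{-5}$ and $220\gamma^*<1.0493$.

Rejecting all-zero prefix addresses changes the law of the batch by at most $64\cdot2^{-31}$ in total variation, which keeps $220\gamma^*$ below $1.05$. □
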